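\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\title{\bf Minimax Generalization Errors for Multiclass Linear Classifiers with General Sparsity Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study classification in the multinomial logistic model when the support of the coefficient matrix belongs to a given family. For every hereditary, class-symmetric and nondegenerate family we find the minimax misclassification excess risk up to absolute constants. It is $\min(1,\sqrt{N/n})$, where $N$ is given by a counting formula and is also the order of the Natarajan dimension. It can be far smaller than the usual sum of the number of parameters and the logarithm of the number of models. In particular, the known bound for double row-wise sparsity is not the minimax rate: the densest row of the matrix costs nothing, and the risk eventually stops growing with the number of classes. For two classes the formula shows that halfspaces with supports in a hereditary family $\cF$ have VC dimension of order $\ln|\cF|$.
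\end{abstract}

\section{Introduction}

A linear classifier with $d$ features and $L$ classes is specified by a $d\times L$ matrix $B$. When $dL$ exceeds the sample size $n$, it is natural to assume that most entries of $B$ vanish, and the zeros can be arranged in many ways. A feature may be irrelevant altogether, it may matter for a few classes only, or each class may have its own short list of features.

\citet{AGL} treated global row-wise sparsity, where $B$ has at most $d_0$ non-zero rows. \citet{LA} pointed out that this is one of a whole spectrum of possibilities. They introduced \emph{double row-wise sparsity}, where the non-zero rows have at most $m_1,\dots,m_{d_0}$ non-zero entries. Under boundedness and design conditions they bounded the excess risk of a sparse group Slope classifier by a multiple of
\begin{equation}\label{eq:LA}
\sqrt{\frac{d_0\ln(de/d_0)+\sum_{j=1}^{d_0}m_j\ln(Le/m_j)}{n}}.
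\end{equation}
They describe this rate as minimax, but give no lower bound for this class. Its numerator has the familiar form ``number of parameters plus logarithm of the number of models'', which is indeed optimal in doubly sparse linear regression \citep{LZY}.

In classification, however, the columns of $B$ are indexed by the responses. The data therefore name the columns that matter, while they do not name the rows. We ask which part of a sparsity pattern actually has to be paid for, and answer this for general families of patterns. One pays for the set of features in use, and for the supports and coefficients of the classes that use at least two features. One pays nothing for finding which classes these are, and nothing for matching single-feature classes to their features. For double row-wise sparsity with all $m_j=m$, this replaces $\ln(Le/m)$ in \eqref{eq:LA} by $\ln(e\min(L/m,d_0))$.

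The closest earlier idea is due to \citet{DSBS}. By using only observed labels, they showed that the Natarajan dimension governs the sample complexity of label-symmetric classes up to logarithmic factors, whatever the number of labels. For general classes the excess risk is now known, again up to logarithmic factors, in terms of the Natarajan and DS dimensions \citep{Cohen,Pab,LHJG}. These results leave the dimensions to be computed, and the factors they lose can be as large as the logarithms in \eqref{eq:LA}. The Natarajan dimension is known for unrestricted linear classifiers \citep{DSS,LiuLi}, and the VC dimension for ordinary sparse halfspaces \citep{AG19}. For arbitrary families of supports, \citet{AG13} obtained upper and lower bounds in fixed-design Gaussian regression that differ in general by a logarithmic factor. Our bounds concern the worst-case design and have no such gap.

Section~\ref{sec:model} defines the model and the complexity $N$. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} evaluates $N$ in further examples, and Section~\ref{sec:concl} discusses limitations. The appendices contain the proofs.

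\section{Multinomial logistic regression with a sparsity pattern}\label{sec:model}

Write $[d]=\{1,\dots,d\}$. We observe $n$ independent copies of $(X,Y)\in\R^d\times[L]$. In the multinomial logistic model, $X$ has an arbitrary law $\mathbb P_X$ and
\begin{equation}\label{eq:model}
P(Y=l\mid X=x)=\frac{\exp(\beta_l^Tx)}{\sum_{r=1}^L\exp(\beta_r^Tx)},
\end{equation}
where $\beta_1,\dots,\beta_L$ are the columns of $B$. We call $\beta_l^Tx$ the \emph{score} of class $l$, and let $\eta_B(x)$ be the smallest label with maximal score. Under \eqref{eq:model}, $\eta_B$ minimizes the risk $R(\eta)=P(\eta(X)\ne Y)$. The minimax excess risk over a set of matrices $\cM$ is
\[
\cE_n(\cM)=\inf_{\widehat\eta}\ \sup_{B\in\cM,\ \mathbb P_X}\ \{\E R(\widehat\eta)-R(\eta_B)\}.
\]
The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

A \emph{pattern} is a set $S\subseteq[d]\times[L]$. Its columns are $S_l=\{j:(j,l)\in S\}$ and its feature set is $J(S)=\bigcup_lS_l$. A list of fewer than $L$ columns is identified with the pattern obtained by appending empty columns.

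\begin{definition}
A \emph{type of sparsity} is a nonempty family $\cS$ of patterns, called admissible, such that
\begin{enumerate}
\item[(S1)] every subset of an admissible pattern is admissible;
\item[(S2)] permuting the columns preserves admissibility;
\item[(S3)] for every $S\in\cS$ there is $S'\in\cS$ with $J(S')\supseteq J(S)$ that lies neither in a single row nor in a single column.
\end{enumerate}
We write $\cM(\cS)$ for the set of matrices with admissible support.
\end{definition}

No symmetry among the features is required. Condition (S3) rules out degenerate cases, such as allowing only one feature at a time.

\begin{definition}
A \emph{core} is an admissible ordered list $(S_1,\dots,S_K)$, $0\le K\le L$, with $|S_l|\ge2$ for all $l$. Its size is $\sum_l|S_l|$. Let $\cP$ be the set of cores, $D$ the largest size of a core, and $\cF=\{J(S):S\in\cS\}$. The \emph{complexity} of $\cS$ is
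\begin{equation}\label{eq:N}
N(\cS)=D+\ln|\cP|+\ln|\cF|.
\end{equation}
\end{definition}

Thus a core is what remains of a pattern when the columns with at most one entry are deleted and the gaps are closed.

\section{Main results}\label{sec:main}

\subsection{A general type of sparsity}

The upper bound does not require the model \eqref{eq:model} to hold.

\begin{theorem}\label{th:upper}
For every type of sparsity $\cS$ and every $n$ there is a classifier $\widehat\eta$ such that, for every distribution of $(X,Y)$,
\begin{equation}\label{eq:upper}
\E R(\widehat\eta)-\inf_{B\in\cM(\cS)}R(\eta_B)\le C\sqrt{\frac{N(\cS)}n}.
\end{equation}
Given types $\cS_1,\dots,\cS_r$, a single classifier satisfies \eqref{eq:upper} for all $\cS_i$ simultaneously, with $N(\cS_i)+\ln i$ in the numerator.
\end{theorem}

The classifier is constructed in Appendix~\ref{app:upper}. It fits linear rules to small subsamples, reading the relevant labels off the subsample, and selects among them by a penalized empirical risk. The next theorem shows that it cannot be improved even when the logistic model is correct.

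\begin{theorem}\label{th:lower}
For every type of sparsity $\cS$ and every $n$,
\[
\cE_n(\cM(\cS))\ge c\min\left\{1,\sqrt{\frac{N(\cS)}n}\right\}.
\]
The same bound holds for the $(L+1)$-class matrices $(B,-B\mathbf 1)$, $B\in\cM(\cS)$, whose rows sum to zero.
\end{theorem}

Recall that the Natarajan dimension of a set of classifiers is the largest $V$ for which there are $V$ points, each with two distinct prescribed labels, such that all $2^V$ choices between these labels are realized.

\begin{corollary}\label{cor:main}
$\cE_n(\cM(\cS))\asymp\min\{1,\sqrt{N(\cS)/n}\}$, and the Natarajan dimension of $\{\eta_B:B\in\cM(\cS)\}$ is of order $N(\cS)$.
\end{corollary}

The lower bound uses finitely supported designs and finitely many matrices. Since $(B,X)$ can be replaced by $(tB,X/t)$, it survives the requirements of \citet{LA} that the norms $|\beta_l|_2$ be bounded and that each $\mathbb P_X$ have bounded support. We do not impose a common bound on the scores.

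\subsection{Double row-wise sparsity}

Let $L\ge2$, $2\le d_0\le d$ and $L\ge m_1\ge\dots\ge m_{d_0}\ge1$. A pattern belongs to $\cS(\mathbf m)$ if it lies in $d_0$ rows that can be ordered so that the $j$-th has at most $m_j$ entries. Put
\[
s=\sum_{j=2}^{d_0}m_j,\qquad
N_{\mathbf m}=d_0\ln\frac{de}{d_0}+\sum_{j=2}^{d_0}m_j\ln\frac{e\min(L,s)}{m_j}.
\]

\begin{theorem}\label{th:double}
We have $N(\cS(\mathbf m))\asymp N_{\mathbf m}$, so the minimax excess risk under double row-wise sparsity is of order $\min\{1,\sqrt{N_{\mathbf m}/n}\}$. If $m_{d_0}\ge2$, it has the same order under the constraint $B\mathbf 1=\mathbf 0$ of \citet{LA}. One classifier attains this order for all $d_0$ and $\mathbf m$.
\end{theorem}

A non-zero row with zero sum has at least two non-zero entries, which explains the condition $m_{d_0}\ge2$.

The rate differs from \eqref{eq:LA} in two ways. First, $m_1$ does not appear. For instance, a full row of intercepts makes \eqref{eq:LA} at least $\sqrt{L/n}$, yet costs no more than a row with $m_2$ entries. Second, there is a phase transition at $L=s$, beyond which the rate does not depend on $L$. For $L\ge s$ the sum in $N_{\mathbf m}$ equals $s(1+H)$, where $H$ is the Shannon entropy of $(m_2/s,\dots,m_{d_0}/s)$. If all $m_j=m$, then
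\[
N_{\mathbf m}\asymp d_0\ln\frac{de}{d_0}+d_0m\ln\left(e\min\left\{\frac Lm,\,d_0\right\}\right).
\]
In this case \eqref{eq:LA} has the right order for $L\le d_0m$, and exceeds it by an unbounded factor as $L\to\infty$.

\subsection{Two classes with structured features}

For $L=2$ the formula reduces to a single count.

\begin{corollary}\label{cor:binary}
Let $\cF$ be a nonempty family of subsets of $[d]$ that is closed under taking subsets and whose maximal members have at least two elements. Homogeneous halfspaces whose normal vectors have support in $\cF$ have VC dimension of order $\ln|\cF|$. The minimax excess risk in the corresponding logistic model is of order $\min\{1,\sqrt{\ln|\cF|/n}\}$.
\end{corollary}

So for the worst design the union bound over models is sharp, however much the models overlap. Taking all sets of size at most $d_0$ recovers the order $d_0\ln(de/d_0)$ of \citet{AG19}.

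\section{Examples}\label{sec:ex}

Table~\ref{tab} compares $N(\cS)$ with the usual complexity, which by (S1) is of order $\ln|\cS|$. The last two lines concern class-dependent sparsity, which \citet{LA} suggested as a further possibility. They show a jump between one and two features per class: for $L\ge d$, the complexity goes from $d$ to $L\ln d$.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l||c|c|}
\hline
Type (all counts are upper limits)& order of $\ln|\cS|$ & order of $N(\cS)$\\
\hline
$d_0\ge2$ rows & $d_0L+d_0\ln\frac{de}{d_0}$ & the same\\
$d_0\ge2$ rows and $L_0\ge2$ columns & $d_0L_0+d_0\ln\frac{de}{d_0}+L_0\ln\frac{Le}{L_0}$ & $d_0L_0+d_0\ln\frac{de}{d_0}$\\
$s$ entries, $2\le s\le dL$ & $s\ln\frac{edL}s$ & $s\ln\frac{ed\min(L,s)}s$\\
$k$ features per class, $2\le k\le d$ & $Lk\ln\frac{de}k$ & the same\\
one feature per class & $L\ln d$ & $\min(L,d)\ln\frac{de}{\min(L,d)}$\\
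\hline
\end{tabular}
\caption{Complexities of several types of sparsity for $d,L\ge2$; see Appendix~\ref{app:count}.}\label{tab}
\end{table}

\section{Concluding remarks}\label{sec:concl}

Formula \eqref{eq:N} reduces the minimax problem for a family of supports to counting. It also shows that, for these families, a correctly specified logistic model is as hard in the worst case as an arbitrary distribution.

The results are information-theoretic. Our classifier uses exhaustive search, and we do not know whether a computationally feasible one attains the same rate under reasonable design conditions. We have not determined the sharp rates under a low-noise condition. If the scores are uniformly bounded, Theorem~\ref{th:upper} still applies but our lower bound does not. Finally, low rank is not a condition on the support and is not covered.

\appendix

\section{Proof of the upper bound (Theorem \ref{th:upper})}\label{app:upper}

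Write $N=N(\cS)$. By (S1) and (S3), $|\cF|\ge4$, so $N\ge1$. The sparsity structure enters only through the following compression lemma. All lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:compress}
There are an integer $1\le k\le CN$, a set $\Omega$ with $|\Omega|\le e^k$, and a map $\Phi$ that assigns a classifier to each sequence of at most $k$ labelled points and each $\omega\in\Omega$, with the following property. For every $B\in\cM(\cS)$ and every finite sequence $Z$ of labelled points, there are a subsequence $Z_I$ with $|I|\le k$ and $\omega\in\Omega$ such that $\Phi(Z_I,\omega)$ is correct at every point of $Z$ at which $\eta_B$ is correct.
\end{lemma}

The standard compression bound would lose a factor $\sqrt{\ln(n/k)}$. We avoid this by chaining covers that approximate $\eta_B$ only where it is correct. Such covers are used by \citet{Cohen}, and \citet{AB} chain them in the online setting.

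\paragraph{The classifier.}
Take two disjoint blocks of $n_1=\lfloor n/2\rfloor$ observations. We may assume $n_1\ge2k$, as otherwise \eqref{eq:upper} is trivial. Let $t_*$ be the largest integer with $2^{t_*}k\le n_1$. For $1\le t\le t_*$ let $\cH_t$ consist of all $\Phi(Z_I,\omega)$ with $Z_I$ taken from the first $2^tk$ observations of the first block. There are at most $(e2^t)^ke^k\le e^{3kt}$ pairs $(I,\omega)$. Let $\cH_0$ consist of one constant classifier $\eta_0$, and set
\[
\lambda_t=\tfrac12\,2^{t/2}\sqrt{k/n_1}\le\tfrac12.
\]
Let $\widehat R$ be the empirical risk on the second block, and $\widehat\Delta(\eta,\eta')$ the fraction of that block on which exactly one of $\eta,\eta'$ is correct. A \emph{chain} is a sequence $\gamma=(\eta_0,\dots,\eta_u)$ with $1\le u\le t_*$ and $\eta_t\in\cH_t$. Define $\widehat\eta$ as the last element of a chain minimizing
\[
\widehat R(\eta_u)+Pen(\gamma),\qquad Pen(\gamma)=\sum_{t=1}^u\lambda_t\widehat\Delta(\eta_t,\eta_{t-1}).
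\]

\paragraph{Deviations.}
Put $\Xi=\sum_{t=1}^{t_*}\Xi_t$, where
\[
\Xi_t=\max_{\eta\in\cH_t,\ \eta'\in\cH_{t-1}}\Big(\big|(\widehat R-R)(\eta)-(\widehat R-R)(\eta')\big|-\lambda_t\widehat\Delta(\eta,\eta')\Big)_+.
\]
Since $e^{x-x^2}\le1+x$ for $|x|\le\frac12$, any variable $U\in\{-1,0,1\}$ satisfies $\E\exp\{\lambda_t(U-\E U)-\lambda_t^2U^2\}\le1$. Apply this, conditionally on the first block, to the differences of losses with both signs. It gives $\E\exp(n_1\lambda_t\Xi_t)\le1+2e^{6kt}$. By Jensen's inequality $\E\Xi_t\le8kt/(n_1\lambda_t)$, and hence $\E\Xi\le C\sqrt{k/n}$.

Telescoping along any chain gives $|(\widehat R-R)(\eta_u)-(\widehat R-R)(\eta_0)|\le Pen(\gamma)+\Xi$. Using this for the minimizing chain and for an arbitrary chain $\gamma$, we get
\begin{equation}\label{eq:oracle}
R(\widehat\eta)\le R(\eta_u)+2Pen(\gamma)+2\Xi.
\end{equation}

\paragraph{A good chain.}
Fix $B\in\cM(\cS)$. Let $g_t\in\cH_t$ be the classifier that Lemma~\ref{lem:compress} provides for the first $2^tk$ observations. For a new observation define
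\[
\eps_t=P\big(\eta_B(X)=Y\ne g_t(X)\big),\qquad\delta_t=P\big(g_t(X)=Y\ne\eta_B(X)\big).
\]
For fixed $(I,\omega)$, at least $2^{t-1}k$ of those observations are independent of $\Phi(Z_I,\omega)$. None of the observations falls in the event defining $\eps_t$. A union bound therefore gives $P(\eps_t>x)\le\exp(3kt-2^{t-1}kx)$, so $\E\eps_t\le8t2^{-t}$.

Let $u$ be the first $t\ge1$ with $\delta_t>\eps_t$, or $t_*$ if there is none. Take $\gamma=(\eta_0,g_1,\dots,g_u)$, which depends on the first block only. The losses of $g_t$ and $\eta_B$ differ with probability $\eps_t+\delta_t$, and this is at most $2\eps_t$ for $t<u$. So the conditional expectation of $Pen(\gamma)$ is at most
\[
\lambda_1+5\sum_{t<u}\lambda_t\eps_t+\lambda_u(\eps_u+\delta_u).
\]
Moreover $R(g_u)-R(\eta_B)=\eps_u-\delta_u$, and by the choice of $u$,
\[
\eps_u-\delta_u+2\lambda_u(\eps_u+\delta_u)=(1-2\lambda_u)(\eps_u-\delta_u)+4\lambda_u\eps_u\le\eps_{t_*}+4\lambda_u\eps_u.
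\]
Substituting into \eqref{eq:oracle} yields
\[
\E R(\widehat\eta)-R(\eta_B)\le2\lambda_1+\E\eps_{t_*}+10\sum_{t=1}^{t_*}\lambda_t\E\eps_t+2\E\Xi\le C\sqrt{k/n},
\]
which proves \eqref{eq:upper}.

\paragraph{Several types.}
Build a classifier $\widehat\eta_i$ for each $\cS_i$ on one block. On the other block minimize $\widehat R(\widehat\eta_i)+p_i$, where $p_i=\sqrt{\ln(ei)/n_1}$. Let $\zeta=\max_i(|(\widehat R-R)(\widehat\eta_i)|-p_i)_+$. Hoeffding's inequality gives $P(\zeta>x)\le2\sum_i(ei)^{-2}e^{-2n_1x^2}$, so $\E\zeta\le C/\sqrt n$. The selected classifier has risk at most $R(\widehat\eta_i)+2p_i+2\zeta$ for every $i$. This completes the proof.

\section{Proof of the lower bound (Theorem \ref{th:lower})}\label{app:lower}

\subsection{Three reductions}

Given scores $\theta_1,\dots,\theta_L$, put $\theta_{L+1}=-\sum_{l\le L}\theta_l$. We say that $\cS$ has a \emph{cube of dimension $V$} if there are pairs of distinct labels $a_i,b_i\in[L]$, $i\le V$, with the following property. For all $h\in(0,1]$ and $\eps>0$ there are points $x_1,\dots,x_V$ and matrices $B^\sigma\in\cM(\cS)$, $\sigma\in\{\pm1\}^V$, such that the scores of $B^\sigma$ at $x_i$ satisfy
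\begin{equation}\label{eq:cube}
|\theta_{a_i}-\theta_{b_i}-h\sigma_i|\le\eps,\qquad
\theta_{b_i}-\theta_l\ge1/\eps\quad\text{for }l\in[L+1]\setminus\{a_i,b_i\}.
\end{equation}
In each construction below, the scores of the classes $l\le L$ have the form $M\vartheta_l+O(1)$ as a parameter $M$ tends to infinity. The $\vartheta_l$ are nonnegative and attain a positive maximum exactly at $a_i$ and $b_i$. The second condition in \eqref{eq:cube} then holds for large $M$.

\begin{lemma}\label{lem:cube}
If $\cS$ has a cube of dimension $V$, both minimax risks in Theorem~\ref{th:lower} are at least $\frac1{10}\min\{1,\sqrt{V/n}\}$.
\end{lemma}

Let $V$ now be the largest dimension of a cube. It is finite by Lemma~\ref{lem:cube} and Theorem~\ref{th:upper}, and we have to show that $N\le CV$.

Call a set of features $\{j_1,\dots,j_k\}$ \emph{matchable} if the list $(\{j_1\},\dots,\{j_k\})$ is admissible. By (S2) the order is irrelevant. Let $\cF_1$ be the family of matchable sets, including the empty one, and $\cF_2$ the subfamily of those with at least two elements.

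An \emph{anchor} of a core $(S_1,\dots,S_K)$ is a set $S_0$ such that $(S_0,S_1,\dots,S_K)$ is admissible and $S_0\setminus\{j\}\ne\emptyset$ for every feature $j$ of the core. Let $\cA$ be the set of cores that have an anchor, including the empty core, and $D_\cA$ their largest size.

\begin{lemma}\label{lem:reduce}
$\cF_2$ is nonempty, and $N\le C(1+\ln|\cF_2|+D_\cA+\ln|\cA|)$.
\end{lemma}

The third lemma turns the cardinality of an arbitrary family into shattering. Let $\cG\subseteq E_1\times\dots\times E_k$ be a finite set of tuples, $k\ge1$. A \emph{question about slot $t$} is a map $q:E_t\to\{\pm1\}$, and the answer of $g\in\cG$ is $q(g_t)$. A set of tuples \emph{shatters} a list of questions if it produces every vector of answers.

\begin{lemma}\label{lem:hash}
There is an absolute constant $C_0$ with the following property. If $\Lambda=\log_2|\cG|\ge C_0k$, then there are a nonempty $\cG_0\subseteq\cG$ and a list of questions $\cQ$ such that, whenever $\cG_1\subseteq\cG_0$ and $\cQ_1\subseteq\cQ$ satisfy
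\[
|\cG_1|\ge2^{-5k}|\cG_0|,\qquad|\cQ_1|\ge|\cQ|/16,
\]
the set $\cG_1$ shatters at least $\Lambda/200$ questions from $\cQ_1$.
\end{lemma}

We pass from sets to tuples as in \citet{EK}. If the features are assigned independently and uniformly to $k$ parts, a given $k$-set has one element in each part with probability $k!/k^k\ge e^{-k}$. Below, $e_j$ denotes the $j$-th coordinate vector of $\R^d$.

\subsection{Classes with one feature}

Let $\{j_1,\dots,j_k\}\in\cF_2$. Take $\beta_k=e_{j_k}$ and, for $t<k$,
\[
\beta_t=(1+h\sigma_t/M)e_{j_t},\qquad x_t=M(e_{j_t}+e_{j_k}).
\]
Here and below, unspecified columns are zero. At $x_t$ the classes $t$ and $k$ score $M+h\sigma_t$ and $M$, and the rest score zero. Hence $V\ge k-1\ge1$.

Now fix $2\le k\le V+1$, and suppose there are $\nu_k\ge1$ matchable $k$-sets. For some partition $[d]=E_1\cup\dots\cup E_k$, at least $e^{-k}\nu_k$ of them have one element in each part. They form a set of tuples $\cG$. Suppose $\Lambda=\log_2|\cG|\ge C_0k$. Apply Lemma~\ref{lem:hash} with $\cG_1=\cG_0$, discarding the questions about the slot that has fewest, say slot $k$. We obtain at least $\Lambda/200$ questions $q_i$ about slots $t_i\ne k$, and for each $\sigma$ a tuple $g^\sigma$ with answers $\sigma$.

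Let column $t$ of $B^\sigma$ be $e_{g^\sigma_t}$ for $t\le k$. Let the $j$-th coordinate of $x_i$ be $M+hq_i(j)$ on $E_{t_i}$, $M$ on $E_k$, and zero elsewhere. The classes $t_i$ and $k$ then score $M+h\sigma_i$ and $M$, and the rest score zero. This is a cube.

In either case $\Lambda\le C_0k+200V$, so $\ln\nu_k\le CV$. Summing $\nu_k$ over $k$ gives
\begin{equation}\label{eq:F2}
1+\ln|\cF_2|\le CV.
\end{equation}

\subsection{The size of a core}

Several classes may now share the same features, so we need another way to isolate two of them. We place the classes in convex position in a plane, a device used for dense matrices by \citet{DSS}. Number the relevant classes $0,\dots,K$. For $\rho\ge2$ put $\tau_0=0$, $\tau_l=\rho^l$ for $l\ge1$, $\Gamma=\tau_K^2+1$, and
\[
v_l=(\tau_l,\ \Gamma-\tau_l^2)\quad(0\le l\le K),\qquad z_l=(\tau_l+\tau_{l-1},\ 1)\quad(1\le l\le K).
\]
The inner products $\langle v_r,z_l\rangle$ are positive, and
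\begin{equation}\label{eq:parabola}
\langle v_r,z_l\rangle=\Gamma+\tau_l\tau_{l-1}-(\tau_r-\tau_l)(\tau_r-\tau_{l-1})
\end{equation}
is maximal exactly at $r=l-1$ and $r=l$. If a $d\times2$ matrix $W$ satisfies $W^T\beta_r=v_r$ for all $r$, these are the scores at $Wz_l$.

Let $(S_1,\dots,S_K)$ be a nonempty core with anchor $S_0$, and pick $j_0\in S_0$. Let row $j_0$ of $W$ be $(0,1)$, and let every other row $j$ be $(1,j)$. Any two rows are linearly independent. So there are vectors $\beta_l^0$ supported in $S_l$ with $W^T\beta_l^0=v_l$, where $\beta_0^0=\Gamma e_{j_0}$.

Consider the points of the hyperplane $(\beta_l^0-\beta_{l-1}^0)^\perp$ that are sufficiently close to $Wz_l$. At these points the scores of $\beta_0^0,\dots,\beta_K^0$ are still positive, and maximal exactly at $l-1$ and $l$. These points span the hyperplane. We can therefore choose $|S_l|-1$ of them, denoted $u_{l,i}$, whose restrictions to $S_l$ are linearly independent.

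Given signs $\sigma_{l,i}$, put $\psi_0=0$. For $l=1,\dots,K$ in turn, choose $\psi_l$ supported in $S_l$ such that
\[
(\psi_l-\psi_{l-1})^Tu_{l,i}=\sigma_{l,i}\quad\text{for all }i.
\]
The columns $\beta_l^0+h\psi_l/M$ and the points $Mu_{l,i}$, with label pairs $(l,l-1)$, give a cube. Its dimension is $\sum_{l\ge1}(|S_l|-1)$, at least half the size of the core. Hence
\begin{equation}\label{eq:DA}
D_\cA\le2V.
\end{equation}

\subsection{The number of cores}

The cores in $\cA$ have at most $2^{D_\cA}$ different vectors of column sizes. Fix a nonempty such vector, with sum $k\le D_\cA$, and let $\cA'$ be the corresponding subfamily. Separately for each column, partition $[d]$ into as many parts as the column has entries. For some choice of these partitions, at least $e^{-k}|\cA'|$ cores have one feature in each part of each column. We identify them with a set of tuples $\cG\subseteq E_1\times\dots\times E_k$. Each slot belongs to a column, and the sets $E_t$ of the same column are disjoint.

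Suppose $\Lambda=\log_2|\cG|\ge C_0k$, and take $\cG_0$ and $\cQ$ from Lemma~\ref{lem:hash}. Fix an anchor for every $g\in\cG_0$. Colour the features red or blue independently with equal probabilities. Call slot $t$ \emph{good for $g$} if $g_t$ is red, its column contains a blue feature, and the anchor contains a blue feature.

Both the column and the anchor contain a feature other than $g_t$, so a slot is good with probability at least $1/8$. Consequently, with probability at least $1/16$, at least $1/16$ of the questions are about slots that are good for $g$. Fix a colouring for which this happens for at least $1/16$ of $\cG_0$. Among those tuples, a set $\cG_1$ of size at least $2^{-k-4}|\cG_0|\ge2^{-5k}|\cG_0|$ has the same set of good slots. By Lemma~\ref{lem:hash}, $\cG_1$ shatters at least $\Lambda/200$ questions $q_i$ about good slots. Let $g^\sigma\in\cG_1$ have answers $\sigma$.

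Keep only the columns that contain a good slot, and renumber them $1,\dots,K$. Let $r_l$ be the number of good slots in column $l$. Neither $K$ nor $r_l$ depends on $\sigma$. Define $B^\sigma$ as follows.
\begin{itemize}
\item Class $0$ has coefficient $\Gamma$ on one blue feature of the anchor of $g^\sigma$.
\item Class $l\ge1$ has coefficient $\tau_l/r_l$ on $g_t^\sigma$ for each good slot $t$ of column $l$, and coefficient $\Gamma-\tau_l^2$ on one blue feature of that column.
\end{itemize}
By (S1) and (S2), $B^\sigma\in\cM(\cS)$. Let $W$ have rows $(1,0)$ for red features and $(0,1)$ for blue ones. Then $W^T\beta_l^\sigma=v_l$ for all $l$ and all $\sigma$.

Suppose $q_i$ is about slot $t$ of column $l$. Let the $j$-th coordinate of $y_i\in\R^d$ be $q_i(j)$ for red $j\in E_t$, and zero otherwise. Set
\[
x_i=MWz_l+\frac{hr_l}{\tau_l}\,y_i.
\]
The only feature of class $l$ in the support of $y_i$ is $g_t^\sigma$, so $y_i^T\beta_l^\sigma=\sigma_i\tau_l/r_l$. The red coefficients of class $l-1$ are nonnegative and sum to $\tau_{l-1}$, so $|y_i^T\beta^\sigma_{l-1}|\le\tau_{l-1}$. By \eqref{eq:parabola}, the scores at $x_i$ satisfy
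\[
|\theta_l-\theta_{l-1}-h\sigma_i|\le r_l\tau_{l-1}/\tau_l\le k/\rho.
\]
Choosing first $\rho$ and then $M$ large, we obtain a cube with label pairs $(l,l-1)$.

In either case $\Lambda\le C_0k+200V$. Hence $\ln|\cA|\le C(D_\cA+V)$. Together with \eqref{eq:F2}, \eqref{eq:DA} and Lemma~\ref{lem:reduce}, this gives $N\le CV$. Lemma~\ref{lem:cube} completes the proof.

\section{Proofs of lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:compress}}

Let $f=\max_{F\in\cF}|F|$, so that $f\le\log_2|\cF|$. Discard the points of $Z$ at which $\eta_B$ is wrong. If none remain, any classifier will do. Otherwise let $T$ be the set of remaining labels, and keep one \emph{representative} point $(x^{(l)},l)$ for each $l\in T$. We first encode the supports of the columns $\beta_l$, $l\in T$.

\paragraph{Encoding the supports.}
Divide $T$ into eight kinds.

The first kind consists of the labels with $\beta_l=0$. There is at most one, because ties go to the smallest label.

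The second kind consists of the labels whose columns have at least two non-zero entries. Their supports, listed in increasing order of the labels, form a core, and we record this core.

Every other column has a single non-zero entry $B_{j(l),l}$. Its kind is the pair of signs of $B_{j(l),l}$ and $x^{(l)}_{j(l)}$, an element of $\{+,-\}\times\{+,0,-\}$. Within one kind, $j(\cdot)$ is injective. Indeed, if $l<l'$ had the same feature $j$, then
\[
(B_{jl}-B_{jl'})x_j^{(l)}\ge0>(B_{jl}-B_{jl'})x_j^{(l')},
\]
although $x_j^{(l)}$ and $x_j^{(l')}$ have the same sign. For each of these six kinds we record only the \emph{set} of its features, which belongs to $\cF$.

\paragraph{Recovering the matching.}
Fix one of the six kinds, with label set $T'$ and feature set $F$. Call a bijection $\pi:T'\to F$ \emph{feasible} if there are numbers $w_l$ such that each pair $(w_l,x^{(l)}_{\pi(l)})$ has the signs of this kind and
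\[
w_lx^{(l)}_{\pi(l)}\ge w_rx^{(l)}_{\pi(r)}\quad\text{for all }l,r\in T',\text{ strictly if }r<l.
\]
The true bijection $j(\cdot)$ is feasible. We show that it is the only one, by the cycle argument familiar from the assignment problem.

Suppose that $\pi\ne\pi'$ are feasible, with numbers $w$ and $w'$. There is a cycle $l_1,\dots,l_p$ of distinct labels, $p\ge2$, with $\pi'(l_i)=\pi(l_{i+1})$, where indices are taken modulo $p$. Put $\xi_i=x^{(l_i)}_{\pi(l_i)}$ and $\xi_i'=x^{(l_i)}_{\pi'(l_i)}$. Feasibility gives
\[
w_{l_i}\xi_i\ge w_{l_{i+1}}\xi_i'\quad(i\le p),\qquad\qquad w'_{l_i}\xi_i'\ge w'_{l_{i-1}}\xi_i\quad(i\le p).
\]
Labels cannot increase all the way round a cycle, so each of the two systems contains a strict inequality. All the products in the display have the same sign. If they are zero, we get $0>0$. If they are positive, multiplying each system gives $\prod|\xi_i|>\prod|\xi_i'|>\prod|\xi_i|$. If they are negative, we get the reverse strict inequalities. Each case is a contradiction.

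Thus the representatives, their kinds, one core and six members of $\cF$ determine $T$ and the support $S$ of $(\beta_l)_{l\in T}$. Moreover $|T|\le1+D+6f$ and $|S|\le D+6f$.

\paragraph{Recovering coefficients.}
For a known support we use minimum-norm compression \citep[cf.][]{DS}. For each remaining point $(x,y)$ impose the constraints
\[
(\widetilde\beta_y-\widetilde\beta_l)^Tx\ge I\{l<y\},\qquad l\in T,
\]
on a matrix $\widetilde B$ supported in $S$. A large multiple of $(\beta_l)_{l\in T}$ satisfies them. Let $B^*$ be the solution of least Frobenius norm. By the optimality conditions and Carath\'eodory's theorem, $B^*$ is a nonnegative combination of the normals, in $\R^S$, of at most $|S|$ active constraints. It is therefore also the least-norm solution of every subsystem that contains these constraints.

Let $Z_I$ consist of the points that generate these constraints together with the representatives. Then $|I|\le k_0=1+2D+12f$. Let $\omega$ contain the core, the six feature sets, and a mark for each point of $Z_I$ that says whether it is a representative and, if so, of which kind. There are at most $9^{k_0}|\cP||\cF|^6\le e^{CN}$ possibilities.

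The map $\Phi$ recovers $T$ and $S$, computes $B^*$ from the constraints of $Z_I$, and predicts the smallest label in $T$ whose $B^*$-score is maximal over $T$. On inputs where this fails it returns a constant classifier. The map is semialgebraic, hence measurable, and has the required property.

\subsection{Proof of Lemma \ref{lem:cube}}

We use Assouad's method \citep[Chapter 2]{Tsy}. Take $h=\min\{1,\sqrt{V/n}\}$, and let $X=x_i$ with $i$ uniform on $[V]$. Revealing $i$ can only help the classifier. As $\eps\to0$, in both models the law of $(i,Y)$ converges to the law $Q_\sigma$ under which $Y\in\{a_i,b_i\}$ has log-odds $h\sigma_i$. The sample space is finite and $n$ is fixed, so the excess risks converge uniformly over all procedures. It suffices to treat the laws $Q_\sigma$.

If $\sigma$ and $\sigma'$ differ in one coordinate, then
\[
KL(Q_\sigma^n,Q_{\sigma'}^n)=\frac nV\,h\tanh(h/2)\le\frac12.
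\]
By Pinsker's inequality their total variation distance is at most $1/2$. So, on average over $\sigma$, any procedure misses the Bayes label at each $i$ with probability at least $1/4$. Each miss costs at least $\tanh(h/2)/V$. The average excess risk is thus at least $\tanh(h/2)/4\ge h/10$.

\subsection{Proof of Lemma \ref{lem:reduce}}

A pattern that lies neither in one row nor in one column has two entries $(j_1,l_1),(j_2,l_2)$ with $j_1\ne j_2$ and $l_1\ne l_2$. Any other feature of the pattern can be matched together with $j_1$ or with $j_2$. By (S3), $\cF_2$ is therefore nonempty and every matchable singleton lies in a matchable pair. Hence $|\cF_1|\le4|\cF_2|$.

Let $F\in\cF$. By (S3), $F\subseteq J(S')$ for an admissible $S'$ with two entries as above. For $i=1,2$ let $F^i$ consist of the features of $F$ that occur in a column of $S'$ other than $l_i$. Then $F=F^1\cup F^2$. Assign each feature of $F^i\setminus\{j_i\}$ to one such column. The columns that receive at least two features form a core with anchor $\{j_i\}$. The features that are alone in their columns form a matchable set, and $F^i\cap\{j_i\}$ is matchable too. Hence
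\[
|\cF|\le\big(|\cA|\,|\cF_1|^2\big)^2.
\]

If a core has at least two columns, deleting any one of them leaves a member of $\cA$, with the deleted column as its anchor. Such a core is determined by the results of deleting its first column and of deleting its last. Deleting its smallest column keeps at least half of its size. A core with at most one column is determined by its feature set. Thus
\[
|\cP|\le|\cA|^2+|\cF|,\qquad D\le2D_\cA+\log_2|\cF|,
\]
and the lemma follows.

\subsection{Proof of Lemma \ref{lem:hash}}

We use random binning with successive decoding, in the spirit of \citet{SW}. Let $\mu$ be the uniform law on $\cG$, and put
\[
b_t(g)=\big\lceil-\log_2\mu(g_t\mid g_1,\dots,g_{t-1})\big\rceil.
\]
These are nonnegative integers with sum at most $\Lambda+k$, so the vector $(b_t(g))_{t\le k}$ takes at most $(e(\Lambda/k+2))^k$ values. Let $\cG'$ be the set of tuples with the most frequent value $(b_t)$. A prefix of length $t-1$ has at most $2^{b_t}$ next entries within $\cG'$, since each of them has conditional probability at least $2^{-b_t}$.

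For every slot $t$ draw $b_t+1$ independent uniformly random questions, and let $\cQ$ be the list of all of them. Call $g\in\cG'$ \emph{isolated} if, for each $t$, no other next entry of $(g_1,\dots,g_{t-1})$ within $\cG'$ has the same answers as $g_t$. For each $t$ this has probability at least $1/2$, independently over $t$. So for some $\cQ$ the set $\cG_0$ of isolated tuples has at least $2^{-k}|\cG'|$ elements. Distinct isolated tuples have different answers in the first slot where they differ.

If $C_0$ is large enough, then $|\cQ|\le\Lambda+2k\le1.01\Lambda$ and
\[
\log_2|\cG_1|\ge\Lambda-6k-k\log_2\big(e(\Lambda/k+2)\big)\ge0.98\Lambda.
\]
Since the answers are distinct, $|\cQ|\ge0.98\Lambda$, and so $p=|\cQ_1|\ge0.06\Lambda$. The number of different answer vectors of $\cG_1$ on $\cQ_1$ is at least
\[
|\cG_1|\,2^{p-|\cQ|}\ge2^{p-0.03\Lambda}\ge2^{p/2}.
\]
By the Sauer--Shelah lemma \citep{Sauer}, a subset of $\{\pm1\}^p$ that shatters no more than $v$ coordinates, $0<v\le p$, has at most $(ep/v)^v$ elements. For $v=p/10$ this is less than $2^{p/2}$. Hence more than $p/10\ge\Lambda/200$ questions are shattered.

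\section{Proofs of Theorem \ref{th:double} and the corollaries}\label{app:count}

We use repeatedly that $\max\{2^b,(a/b)^b\}\le\sum_{i\le b}\binom ai\le(ea/b)^b$ for integers $1\le b\le a$.

\subsection{Proof of Theorem \ref{th:double}}

Conditions (S1) and (S2) are clear. Condition (S3) holds because any $d_0$ features can be given one entry each, spread over two columns. Also $\ln|\cF|\asymp d_0\ln(de/d_0)$. Put
\[
\bar L=\min(L,s),\qquad G=\sum_{j\ge2}m_j\ln(e\bar L/m_j)\ge s.
\]

\paragraph{Upper estimate.}
Every column of a core has an entry outside the row with budget $m_1$. So a core has at most $\bar L$ columns, and $D\le2s$. The $d_0$ rows and their budgets can be chosen in at most $\binom d{d_0}d_02^s$ ways, because the budgets other than $m_1$ form a composition of $s$. The entries can then be chosen in at most $2^{\bar L}e^G$ ways. Hence $N\le CN_{\mathbf m}$.

\paragraph{Lower estimate.}
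Since $m_1+m_3+\cdots\ge m_2+m_4+\cdots\ge s/2$, the number $K=\min(\bar L,\ m_1+m_3+\cdots)$ is at least $\bar L/2$ and at least $m_2$. Use the odd features $j\le d_0$, in a fixed way, to put exactly one entry in each of the first $K$ columns. Give each even feature $j\le d_0$ any $m_j$ of these columns. Deleting the columns without an even feature leaves a core of size at least $s/2$, and each core arises from at most $2^K$ choices.

The function $m\mapsto m\ln(e\bar L/m)$ increases on $(0,\bar L]$, so the even $j$ contribute at least half of $G$. Therefore
\[
D\ge s/2,\qquad\ln|\cP|\ge\sum_{j\text{ even}}m_j\ln(K/m_j)-K\ln2\ge G/2-3s.
\]
This gives $6D+\ln|\cP|\ge G/2$, and so $N\asymp N_{\mathbf m}$.

\paragraph{Zero-sum rows.}
Only the lower bound needs a proof. If $L=2$, all $m_j$ equal $2$, and centring the rows changes neither the model nor admissibility. If $L\ge3$, apply the second part of Theorem~\ref{th:lower} with $L-1$ classes and budgets $m_j-1$. The matrices $(B,-B\mathbf 1)$ have zero row sums and respect the budgets $m_j$. In this passage each $m_j$, and also $\bar L$, decreases by a factor of at most two, so $G$ keeps its order.

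\paragraph{Adaptation.}
Replacing $m_1$ by $L$ enlarges the type and leaves $N_{\mathbf m}$ unchanged. List all sequences $(m_2,\dots,m_{d_0})$, of all lengths, in increasing order of their sum. A sequence with sum $s$ gets an index $i\le2^s$, so $\ln i\le N_{\mathbf m}$. The second part of Theorem~\ref{th:upper} applies.

\subsection{Proofs of Corollaries \ref{cor:main} and \ref{cor:binary}}

The rate in Corollary~\ref{cor:main} follows from Theorems~\ref{th:upper} and~\ref{th:lower}. The points of a cube with $\eps<h$ are shattered in the sense of Natarajan, so the dimension is at least $cN$. Conversely, suppose $V\ge k$ points are shattered, with $k$ as in Lemma~\ref{lem:compress}. Each of the $2^V$ labellings is reproduced by $\Phi$ from at most $k$ of the $2V$ labelled points. Hence $2^V\le(2eV/k)^ke^k$, and $V\le Ck$.

For Corollary~\ref{cor:binary} take $L=2$ and $\cS=\{S:J(S)\in\cF\}$. Then $D\le2\log_2|\cF|$ and $|\cP|\le|\cF|^2$, so $N\asymp\ln|\cF|$.

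\subsection{The values of $N$ in Table \ref{tab}}

The first line is Theorem~\ref{th:double} with all $m_j=L$. The second type has the same cores and feature sets as the first with $L=L_0$.

With $k\ge2$ features per class, $D=Lk$ and $|\cP|\ge\binom dk^L$, while $|\cP|$ and $|\cF|$ are at most $|\cS|\le(de/k)^{Lk}$. With one feature per class, the only core is empty, and $\cF$ consists of all sets of size at most $\min(L,d)$.

With $s$ entries, cores and feature sets can be viewed as subsets of $[d]\times[\min(L,s)]$ of size at most $s$, which gives the upper estimate. For the lower one put $K=\min(L,\lfloor s/2\rfloor)$ and $k=\min(d,\lfloor s/K\rfloor)\ge2$. Any $K$ columns of size $k$ form a core, so $N\ge Kk\ln(de/k)$. It remains to note that $Kk\ge s/2$ and $k\le\min\{d,\,3s/\min(L,s)\}$.

\begin{thebibliography}{99}

\bibitem[Abramovich and Grinshtein(2013)]{AG13}
F.~Abramovich and V.~Grinshtein. Model selection in regression under structural constraints. \emph{Electronic Journal of Statistics}, 7:480--498, 2013.

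\bibitem[Abramovich and Grinshtein(2019)]{AG19}
F.~Abramovich and V.~Grinshtein. High-dimensional classification by sparse logistic regression. \emph{IEEE Transactions on Information Theory}, 65:3068--3079, 2019.

\bibitem[Abramovich et~al.(2021)]{AGL}
F.~Abramovich, V.~Grinshtein and T.~Levy. Multiclass classification by sparse multinomial logistic regression. \emph{IEEE Transactions on Information Theory}, 67:4637--4646, 2021.

\bibitem[Ashkezari and Ben-David(2026)]{AB}
S.~Ashkezari and S.~Ben-David. Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339, 2026.

\bibitem[Cohen et~al.(2025)]{Cohen}
A.~Cohen, L.~Erez, S.~Hanneke, T.~Koren, Y.~Mansour, S.~Moran and Q.~Zhang. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. arXiv:2511.12659, 2025.

\bibitem[Daniely and Shalev-Shwartz(2014)]{DS}
A.~Daniely and S.~Shalev-Shwartz. Optimal learners for multiclass problems. In \emph{Conference on Learning Theory}, 2014.

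\bibitem[Daniely et~al.(2012)]{DSS}
A.~Daniely, S.~Sabato and S.~Shalev-Shwartz. Multiclass learning approaches: a theoretical comparison with implications. In \emph{Advances in Neural Information Processing Systems} 25, 2012.

\bibitem[Daniely et~al.(2015)]{DSBS}
A.~Daniely, S.~Sabato, S.~Ben-David and S.~Shalev-Shwartz. Multiclass learnability and the ERM principle. \emph{Journal of Machine Learning Research}, 16:2377--2404, 2015.

\bibitem[Erd\H{o}s and Kleitman(1968)]{EK}
P.~Erd\H{o}s and D.~J. Kleitman. On coloring graphs to maximize the proportion of multicolored $k$-edges. \emph{Journal of Combinatorial Theory}, 5:164--169, 1968.

\bibitem[Levy and Abramovich(2023)]{LA}
T.~Levy and F.~Abramovich. Generalization error bounds for multiclass sparse linear classifiers. \emph{Journal of Machine Learning Research}, 24(151):1--35, 2023.

\bibitem[Li et~al.(2026)]{LHJG}
X.~Li, A.~Han, J.~Jiang and J.~Gao. Optimistic rates for multiclass PAC learning. arXiv:2608.10869, 2026.

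\bibitem[Li et~al.(2022)]{LZY}
Z.~Li, Y.~Zhang and J.~Yin. Minimax rates for high-dimensional double sparse structure over $\ell_u(\ell_q)$-balls. arXiv:2207.11888, 2022.

\bibitem[Liu and Li(2026)]{LiuLi}
J.~Liu and B.~Li. Exact Natarajan dimension of homogeneous multiclass linear predictors. arXiv:2611.12058, 2026.

\bibitem[Pabbaraju(2026)]{Pab}
C.~Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

\bibitem[Sauer(1972)]{Sauer}
N.~Sauer. On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A}, 13:145--147, 1972.

\bibitem[Slepian and Wolf(1973)]{SW}
D.~Slepian and J.~K. Wolf. Noiseless coding of correlated information sources. \emph{IEEE Transactions on Information Theory}, 19:471--480, 1973.

\bibitem[Tsybakov(2009)]{Tsy}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

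\end{document}
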